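\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}

\title{\bfseries Positive Volterra Operators under Arbitrary Regime Switching:\\
Exact Stability and Anomalous Critical Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

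\begin{document}
\maketitle

\begin{abstract}
Herrera-Mar\'in proved a stability trichotomy for the scalar modes of a Volterra network equation held in one regime. We prove a trichotomy for the coupled equation under arbitrary switching among finitely many regimes. The excitation matrices are nonnegative and irreducible, and need not commute. Each regime has its own integrable completely monotone kernel, which is either light (it has an exponential moment) or heavy (it is of order $t^{-1-\beta_z}$ with $0<\beta_z<1$). We define a joint branching ratio through periodic paths. Solutions tend to zero uniformly over all paths if and only if this ratio is at most the damping and the ratio of the light regimes alone is strictly below it. We find the exact order of growth above the threshold and, when a heavy kernel is present, the exact order of decay below it. At the threshold, decay is algebraic whenever it occurs. Its exponent can be smaller than that of every frozen regime, as a three-node example with one Mittag-Leffler kernel shows. For a frozen regime we also give a necessary and sufficient condition for decay that holds for every real matrix and every integrable completely monotone kernel, including critical Jordan blocks.
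\end{abstract}

\section{Introduction}

\subsection{The equation and its motivation}

Let $L$ be the Laplacian of a finite undirected graph on $n$ nodes, and let $c_x,c>0$ and $\kappa\ge0$. The homogeneous form of the network model of Herrera-Mar\'in \cite{HM} is
\begin{equation}\label{eq:master}
\dot x=-(c_x+\kappa L)x,\qquad
\dot\lambda(t)=-c\lambda(t)+A_{Z(t)}\int_0^t g_{Z(t)}(t-s)\bigl(x(s)+\lambda(s)\bigr)\dd s .
\end{equation}
Here $x\in\R^n$ is the node state and $\lambda\in\R^n$ is the intensity. The damping $c$ is called $c_\lambda$ in \cite{HM}. The path $Z$ takes values in a finite set $\Zs$ and selects a matrix $A_z$ and a completely monotone kernel $g_z$ of mass $G_z$. For nonnegative matrices, the intensity block describes the mean activity of a Hawkes population in a changing environment.

A switch does not erase the memory: the new regime acts on the whole past of the solution. We ask when \eqref{eq:master} is stable no matter how the regimes alternate.

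\subsection{Theoretical gaps and contributions}

The main stability theorem of \cite{HM}, Theorem~4.1 there, keeps $Z$ constant. It assumes that $A_z$ and $L$ have a common orthonormal eigenbasis and that the eigenvalues $a$ of $A_z$ are nonnegative. A mode is subcritical, critical or supercritical according as $aG_z$ is below, at or above $c$. For a heavy kernel of index $\beta$, the first two cases have the rates $t^{-1-\beta}$ and $t^{\beta-1}$. For noncommuting matrices, \cite{HM} gives a sufficient norm condition and a Perron--Frobenius criterion, both for a constant regime with a light kernel. It leaves the noncommuting critical case open and gives no threshold for the switched equation.

Let $\Env(t)$ be the supremum, over all paths, of the norm of the solution operator of \eqref{eq:master} at time $t$. We prove the following.

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A trichotomy under arbitrary switching} (Theorem~\ref{thm:main}). Suppose that every $A_z$ is nonnegative and irreducible and that every kernel is light or heavy. The two types may be mixed, and the tail indices may differ. A joint branching ratio $\varrho$ then replaces $aG_z$. If $\varrho>c$, then $\Env(t)\asymp e^{\xi_*t}$ for the root $\xi_*$ of a characteristic equation. If $\varrho<c$, then $\Env$ has the order of the heaviest kernel, or decays exponentially when all kernels are light.

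\item \textbf{An exact criterion that includes the threshold} (Corollary~\ref{cor:iff}). Under the same assumptions, let $\varrho_\Ls$ be the ratio of the light regimes alone. Then
\[
\Env(t)\to0\quad\Longleftrightarrow\quad \varrho\le c\ \text{ and }\ \varrho_\Ls<c ,
\]
and in that case $\Env$ decays at least like a power of $t$.

\item \textbf{The noncommuting critical case for a frozen regime} (Theorem~\ref{thm:frozen}). For constant $Z$ we characterize decay for every real matrix and every integrable completely monotone kernel. With a heavy kernel of index $\beta$, a critical Jordan block of size $m$ decays exactly when $m\beta<1$.

\item \textbf{An anomalous critical exponent} (Theorem~\ref{thm:anomalous}). For each $\beta\in(0,1)$ we construct a critical family of positive $3\times3$ matrices with one common kernel. Every frozen regime decays like $t^{\beta-1}$, but $\Env(t)\gtrsim t^{\beta-1+\varepsilon}$ for some $\varepsilon>0$. Thus the critical rate of \cite{HM} does not survive switching.
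\end{enumerate}

\subsection{Relation to existing theory}

For a constant regime, integrability of the resolvent is decided by the theorem of Grossman and Miller \cite{GM,GLS}; see \cite{IN} for positive systems. The scalar critical rate belongs to renewal theory with infinite mean \cite{Erickson}. Theorem~\ref{thm:frozen} builds on the Grossman--Miller theorem and on Karamata's Tauberian theory \cite{BGT}.

For switched equations with memory, the closest results we know are sufficient conditions. Examples are the common positive vector conditions for bounded delays in \cite{SN}, and the averaged norm condition proposed for Markov switching in \cite{HM2}.

Several of our tools come from the theory of matrix products. Periodic products determine the joint spectral radius \cite{BW}, and irreducibility gives boundedness at the threshold \cite{Barabanov}. Our statements for light kernels are Volterra counterparts of these facts. Noninteger growth exponents for reducible matrix families appear in \cite{PJ}. For one periodic path, $\spr K_{Z,0}$ below is a periodic reproduction number in the sense of Baca\"er and Guernaoui \cite{BG}. The estimates for iterated kernels in Section~\ref{sec:res} are in the spirit of Barnes \cite{Barnes} and Jaffard \cite{Jaffard}.

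Operator versions of the Berger--Wang formula \cite{Morris} concern exponential rates. With a heavy kernel that rate is zero throughout the range $\varrho\le c$, so it does not decide decay. The main new step is Proposition~\ref{prop:decay}, which obtains decay at the threshold by cutting a nearly worst path and reassembling its pieces. To our knowledge, neither this result nor the anomalous exponent has appeared before.

\subsection{Notation and outline}

We write $|\cdot|$ for the sum of the absolute values of the entries of a vector or matrix, $\|\cdot\|$ for the Euclidean norm, and $\spr$ for the spectral radius. The vector of ones is $\one$. Inequalities between matrices are entrywise. We put $e_\omega(t)=e^{-\omega t}$; a star denotes convolution on $[0,\infty)$ and a hat the Laplace transform. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the coefficients but not on the path or the time.

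Sections~\ref{sec:setting} and~\ref{sec:res} introduce the joint branching ratio and the resolvent estimates. Section~\ref{sec:main} proves the trichotomy. Section~\ref{sec:frozen} treats a frozen regime, and Section~\ref{sec:example} constructs the three-node example.

\section{Functional setting}\label{sec:setting}

\subsection{Regime paths, kernels and excitation}

A \emph{path} is a right-continuous, piecewise constant map $Z:\R\to\Zs$ with locally finitely many jumps. The next two assumptions are in force in Sections~\ref{sec:setting}--\ref{sec:main}.

\begin{assumption}[Kernel classes]\label{ass:kernel}
Each $g_z$ is completely monotone, has mass $G_z\in(0,\infty)$, and is either
\begin{itemize}
\item \emph{light}: $\int_0^\infty e^{\eta t}g_z(t)\dd t<\infty$ for some $\eta>0$; or
\item \emph{heavy}: $g_z(t)\asymp t^{-1-\beta_z}$ on $[1,\infty)$ for some $\beta_z\in(0,1)$.
\end{itemize}
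\end{assumption}

\begin{assumption}[Connected excitation]\label{ass:matrix}
Each $A_z$ is nonnegative and irreducible. For $n=1$ this means $A_z>0$.
\end{assumption}

The light kernels are the class (C1) of \cite{HM}. The class (C2) there is defined by $G_z-\widehat g_z(\xi)\sim b\xi^{\beta_z}$ as $\xi\downarrow0$, with $b>0$. Such kernels are heavy, by Karamata's Tauberian theorem and the monotone density theorem \cite[\S1.7]{BGT}.

Let $\Ls$ and $\Hs$ be the sets of light and heavy regimes, and fix one $\eta$ that works for all of $\Ls$. Put $\beta=\min_{z\in\Hs}\beta_z$, with $\beta=1/2$ if $\Hs$ is empty.

\subsection{The joint branching ratio}

One round of excitation is described by the kernel
\[
K_Z(t,s)=\int_s^t e^{-c(t-r)}A_{Z(r)}\,g_{Z(r)}(r-s)\dd r,\qquad s\le t .
\]
It is nonnegative, and
\begin{equation}\label{eq:Kbound}
|K_Z(t,s)|\le\sum_z|A_z|\,(e_c*g_z)(t-s)\lesssim(1+t-s)^{-1-\beta}.
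\end{equation}
Call $\xi$ \emph{admissible} if $\xi\ge0$, or if $\Hs=\emptyset$ and $\xi>-\min\{c,\eta\}$. For a periodic path and admissible $\xi$, let
\[
(K_{Z,\xi}v)(t)=\int_{-\infty}^t e^{-\xi(t-s)}K_Z(t,s)v(s)\dd s
\]
act on the continuous functions $v:\R\to\R^n$ with the same period as $Z$.

\begin{definition}
Put $\chi(\xi)=\sup\{\spr K_{Z,\xi}: Z\text{ periodic}\}$. The \emph{joint branching ratio} is $\varrho=c\,\chi(0)$. The ratio $\varrho_\Ls\le\varrho$ is defined in the same way using only paths with values in $\Ls$, and $\varrho_\Ls=0$ if $\Ls=\emptyset$.
\end{definition}

For one regime, the Perron vector of $A_z$ is a strictly positive constant eigenfunction. Hence $\chi(\xi)=\spr(A_z)\widehat g_z(\xi)/(\xi+c)$ and $\varrho=\spr(A_z)G_z$, and $\chi(\xi)=1$ is the characteristic equation of \cite{HM}. In general $0<\max_z\spr(A_z)G_z\le\varrho<\infty$.

\begin{remark}[Frozen ratios do not determine $\varrho$]
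Take $A_1=\left(\begin{smallmatrix}0&1\\ \epsilon&0\end{smallmatrix}\right)$, $A_2=A_1^\top$ and kernels of mass one. Both frozen ratios equal $\sqrt\epsilon$. Alternating the regimes with equal, vanishing residence times gives $cK_{Z,0}\one\to\frac{1+\epsilon}2\one$ uniformly. Hence $\varrho\ge1/2$ however small $\epsilon>0$ is.
\end{remark}

\section{The switched resolvent family}\label{sec:res}

\subsection{Variation of constants and mixing}

Consider the intensity block started at time $s$ with a locally bounded forcing $f$:
\[
\dot\lambda(t)=-c\lambda(t)+A_{Z(t)}\int_s^t g_{Z(t)}(t-u)\lambda(u)\dd u+f(t).
\]
Integration against $e_c$ turns this into a Volterra equation with the bounded kernel $K_Z$. The iterated kernels satisfy $|K_Z^k(t,s)|\le C^k(t-s)^{k-1}/(k-1)!$. The unique solution is therefore
\begin{equation}\label{eq:voc}
\lambda(t)=\Lambda_Z(t,s)\lambda(s)+\int_s^t\Lambda_Z(t,r)f(r)\dd r,
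\end{equation}
where
\begin{equation}\label{eq:series}
\Lambda_Z(t,s)=e^{-c(t-s)}I+\sum_{k\ge1}\int_s^tK_Z^k(t,u)e^{-c(u-s)}\dd u .
\end{equation}
We omit the subscript when the path is clear, and write $\Lambda^\theta$ for the resolvent with matrices $\theta A_z$. By \eqref{eq:series}, $\Lambda$ is nonnegative and increases with the entries of the $A_z$.

For admissible $\xi$, the function $e^{-\xi(t-s)}\Lambda(t,s)$ is the resolvent of the \emph{tilted system}, with damping $c+\xi$ and kernels $e_\xi g_z$. This system satisfies both assumptions and has ratio $(c+\xi)\chi(\xi)$. If $\xi\ne0$, all its kernels are light. For $\xi<0$, complete monotonicity is preserved because the Bernstein measure of $g_z$ is carried by $(\eta,\infty)$.

Put $E(t)=\sup_Z|\Lambda_Z(t,0)|$. For a solution of \eqref{eq:master}, the sum $x+\lambda$ solves the intensity block with forcing $(c-c_x-\kappa L)x$, and $\|x(t)\|\le e^{-c_xt}\|x(0)\|$. Thus
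\begin{equation}\label{eq:envelopes}
E\lesssim\Env\lesssim e_{c_x}+E+E*e_{c_x}.
\end{equation}
Formulas \eqref{eq:voc}--\eqref{eq:envelopes} hold for all real matrices and integrable kernels.

Treating the history on $[s,p]$ as a forcing in \eqref{eq:voc} gives, for $s\le p\le t$,
\begin{equation}\label{eq:cut}
\Lambda(t,s)=\Lambda(t,p)\Lambda(p,s)+\int_p^t\!\!\int_s^p\Lambda(t,r)A_{Z(r)}g_{Z(r)}(r-u)\Lambda(u,s)\dd u\dd r .
\end{equation}
In particular,
\begin{equation}\label{eq:super}
\Lambda(t,s)\ge\Lambda(t,p)\Lambda(p,s)\ge e^{-c(t-p)}\Lambda(p,s),
\qquad E(t+h)\ge e^{-ch}E(t)\quad(h\ge0).
\end{equation}

\begin{lemma}[Mixing]\label{lem:mix}
There is $\epsilon_0>0$ such that $\Lambda_Z(s+1,s)\ge\epsilon_0\one\one^\top$ for all $Z$ and $s$.
\end{lemma}

\begin{proof}
Let $h=1/n$. The kernels are positive and nonincreasing, so the first two terms of \eqref{eq:series} give
\[
\Lambda(s+h,s)\ge e^{-ch}\Bigl(I+\int_0^h r\,g_{Z(s+r)}(1)A_{Z(s+r)}\dd r\Bigr).
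\]
Some regime $z$ occupies at least the fraction $1/\#\Zs$ of $[s+h/2,s+h]$. For that regime, $\Lambda(s+h,s)\gtrsim I+A_z$. By irreducibility, $I+A_z$ strictly enlarges the support of any nonnegative vector whose support is nonempty and proper. Each of the finitely many products of $n$ such matrices is therefore positive. Now use \eqref{eq:super}.
\end{proof}

\subsection{A priori bounds up to the threshold}

\begin{proposition}\label{prop:apriori}
If $\varrho\le c$, then $E$ is bounded. If $\varrho=c$, then for all $t\ge0$
\begin{equation}\label{eq:lower}
1\le E(t)+C\int_0^tE(t-s)\overline G(s)\dd s,\qquad \overline G(s)=\sum_z\int_s^\infty g_z(u)\dd u .
\end{equation}
If $\varrho=c$ and all kernels are light, then $E\asymp1$.
\end{proposition}

\begin{proof}
Let $Z$ be periodic. The operator $K_{Z,0}$ is positive. It is compact because it maps bounded sets to bounded, uniformly Lipschitz sets. Its spectral radius is positive because $K_{Z,0}\one\gtrsim\one$. By the Krein--Rutman theorem, the spectral radius has an eigenfunction $v\ge0$, $v\ne0$. With $\theta=1/\spr K_{Z,0}$,
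\[
\dot v(t)=-cv(t)+\theta A_{Z(t)}\int_{-\infty}^tg_{Z(t)}(t-u)v(u)\dd u .
\]
Since $e^{ct}v(t)$ is nondecreasing and $v$ is periodic, $v(t)\neq0$ for every $t$. By \eqref{eq:voc},
\begin{equation}\label{eq:eigen}
v(t)=\Lambda^\theta(t,s)v(s)+\theta\int_s^t\Lambda^\theta(t,r)A_{Z(r)}\int_{-\infty}^s g_{Z(r)}(r-u)v(u)\dd u\dd r .
\end{equation}

Suppose $\varrho\le c$. Given any path and $t\ge0$, repeat its restriction to $[-1,t+1)$ periodically. Then $\theta\ge1$, and \eqref{eq:eigen}, \eqref{eq:super} and Lemma~\ref{lem:mix} give
\[
v(-1)=v(t+1)\ge\Lambda(t+1,-1)v(-1)\ge\epsilon_0^2\,|\Lambda(t,0)|\,|v(-1)|\,\one .
\]
Hence $E(t)\le1/(n\epsilon_0^2)$.

Suppose $\varrho=c$ and fix $t$. Choose periodic paths with $\theta\to1$. Translate each one and normalize its eigenfunction so that $|v(t)|=\max|v|=1$. By \eqref{eq:series}, $\Lambda_Z^\theta-\Lambda_Z\to0$ uniformly over paths and bounded time intervals. Taking norms in \eqref{eq:eigen} with $s=0$ and passing to the limit gives \eqref{eq:lower}.

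If all kernels are light, $\overline G$ is integrable. Choose $s_0$ with $C\sup E\int_{s_0}^\infty\overline G\le1/2$. For $s\le\min\{s_0,t\}$ we have $E(t-s)\le e^{cs_0}E(t)$. Thus \eqref{eq:lower} gives $E(t)\gtrsim1$.
\end{proof}

\subsection{A second formula for the ratio, and subcritical decay}

Let $N_0=1$. For $k\ge1$ let
\[
N_k=\sup_Z\max\Bigl\{\sup_t\int_{-\infty}^t|K_Z^k(t,s)|\dd s,\ \sup_s\int_s^\infty|K_Z^k(t,s)|\dd t\Bigr\},
\]
where $Z$ ranges over all paths. The maximum is the Schur norm of $K_Z^k$. This norm is submultiplicative, so $N_{i+j}\le N_iN_j$.

\begin{proposition}\label{prop:BW}
We have $\varrho/c=\lim_kN_k^{1/k}=\inf_{k\ge1}N_k^{1/k}$. The function $\chi$ is continuous on the admissible interval and tends to zero at infinity.
\end{proposition}

\begin{proof}
By submultiplicativity, the limit $N_*$ exists and equals the infimum. Clearly $N_*\ge\chi(0)>0$.

Put $\theta=1/\chi(0)$. The matrices $\theta A_z$ have ratio $c$, so $\Lambda^\theta$ is uniformly bounded. By \eqref{eq:series},
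\[
\sum_{k\ge1}\theta^kK_Z^k(t,s)=\theta\int_s^t\Lambda^\theta(t,r)A_{Z(r)}g_{Z(r)}(r-s)\dd r .
\]
Hence $|K_Z^k(t,s)|\le C\chi(0)^k$ with $C$ independent of $k$.

Let $D\ge1$. We use this bound where $t-s\le kD$. Where $t-s>kD$, one of the $k$ steps in the iterated integral is longer than $D$. By \eqref{eq:Kbound}, the part of $K_Z$ with steps longer than $D$ has Schur norm $O(D^{-\beta})$. Therefore
\[
N_k\le CkD\,\chi(0)^k+CD^{-\beta}\sum_{i+j=k-1}N_iN_j .
\]
Take $D=e^{\epsilon k}$ with $\epsilon>0$, extract $k$th roots, and let $k\to\infty$. This gives $N_*\le\max\{e^\epsilon\chi(0),e^{-\beta\epsilon}N_*\}$, so $N_*\le e^\epsilon\chi(0)$. Hence $N_*=\chi(0)$.

The kernels $e^{-\xi(t-s)}K_Z(t,s)$ depend continuously on admissible $\xi$ in the Schur norm, uniformly in $Z$. This follows from the first inequality in \eqref{eq:Kbound} by dominated convergence. The formula just proved, applied to the tilted systems, thus expresses $\chi$ as an infimum of continuous functions. By definition $\chi$ is also a supremum of continuous functions, since the spectral radius is norm continuous on compact operators. So $\chi$ is continuous. Finally, $\chi(\xi)\le\sum_z|A_z|G_z/(c+\xi)$ for $\xi\ge0$.
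\end{proof}

\begin{proposition}\label{prop:sub}
Let $\varrho<c$. If $\Hs=\emptyset$, then $E(t)\lesssim e^{-\omega t}$ for some $\omega>0$. Otherwise $E(t)\asymp(1+t)^{-1-\beta}$.
\end{proposition}

\begin{proof}
If $\Hs=\emptyset$, continuity gives an admissible $-\omega<0$ with $\chi(-\omega)\le1$. Apply Proposition~\ref{prop:apriori} to that tilted system.

In general, Proposition~\ref{prop:BW} gives $N_k\lesssim q^k$ for some $q<1$. One of the $k$ steps in $K_Z^k(t,s)$ has length at least $(t-s)/k$. Bound that factor by \eqref{eq:Kbound} and integrate the factors on either side of it:
\[
|K_Z^k(t,s)|\lesssim\Bigl(1+\frac{t-s}k\Bigr)^{-1-\beta}\sum_{i+j=k-1}N_iN_j\lesssim k^3q^k(1+t-s)^{-1-\beta}.
\]
Summing in \eqref{eq:series} proves the upper bound. For the lower bound, keep $Z$ in a heavy regime with $\beta_z=\beta$. Then $\Lambda(t,0)\ge(e_c*g_z*e_c)(t)A_z\gtrsim g_z(t)A_z$ for $t\ge1$, while $E(t)\ge e^{-c}$ for $t\le1$.
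\end{proof}

\section{A sharp stability criterion under switching}\label{sec:main}

\subsection{Cutting and gluing paths}

Fix a path $Z$ and an integer $t\ge1$. For $z\in\Hs$ and integers $0\le i\le t$ and $0\le j<t$, put
\[
a_i=|\Lambda(i,0)|,\qquad b_{z,j}=\int_j^{j+1}|\Lambda(t,r)|\,1_{\{Z(r)=z\}}\dd r,\qquad h_z(s)=(1+s)^{-1-\beta_z}.
\]
Set $a_i=0$ and $b_{z,j}=0$ for other indices. For integers $0\le p,q\le t$, define
\[
F(p,q)=\sum_{z\in\Hs}\ \sum_{i\le p}\ \sum_{j\ge q}a_i\,h_z(p-i+j-q)\,b_{z,j}.
\]
This sum measures what the heavy kernels carry across the junction when the segment $[0,p]$ of the path is followed by the segment $[q,t]$.

\begin{lemma}[Gluing]\label{lem:glue}
$F(p,q)\lesssim E(t+2+p-q)$.
\end{lemma}

\begin{proof}
Let $Z'$ agree with $Z$ on $[0,p)$, be arbitrary on $[p,p+2)$, and satisfy $Z'(r+p+2-q)=Z(r)$ for $q\le r<t$. For $0\le i\le p$ and $u\in[i+1,i+2]$, Lemma~\ref{lem:mix} and \eqref{eq:super} give
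\[
\Lambda_{Z'}(u,0)\one\ge e^{-c}\epsilon_0a_i\one .
\]
If $r\in[j,j+1]$ with $j\ge q$, the lag between $u$ and $r+p+2-q$ is at most $p-i+j-q+2$. At that lag a heavy kernel $g_z$ is $\gtrsim h_z(p-i+j-q)$. Also $A_z\one\gtrsim\one$.

Apply \eqref{eq:cut} to $Z'$ on $[0,t+2+p-q]$, with the cut at $p+2$. Multiply by $\one^\top$ on the left and $\one$ on the right. The preceding bounds show that the double integral is $\gtrsim F(p,q)$.
\end{proof}

\begin{lemma}[Cutting]\label{lem:cut}
Suppose $\varrho\le c$ and $\varrho_\Ls<c$. There are $C_0,\omega>0$, independent of $Z$ and $t$, such that for all integers $0\le p\le t$
\[
|\Lambda(t,0)|\le C_0\bigl(e^{-\omega(t-p)}+F(p,p)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Lambda^\circ$ be the resolvent along $Z$ with $A_z$ replaced by zero for $z\in\Hs$. Then
\[
|\Lambda^\circ(s,r)|\lesssim e^{-\omega(s-r)}\qquad\text{for some }\omega\in(0,c].
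\]
This is trivial if $\Ls=\emptyset$. Otherwise $\Lambda^\circ$ is dominated by the resolvent of a path with values in $\Ls$, and Proposition~\ref{prop:sub} applies to the light regimes.

Put $\lambda(s)=\Lambda(s,0)\one$, $a(s)=|\lambda(s)|$, and $f(r)=1_{\{Z(r)\in\Hs\}}A_{Z(r)}(g_{Z(r)}*\lambda)(r)$. Define
\[
\lambda^p(s)=\Lambda^\circ(s,0)\one+\int_0^{\min\{s,p\}}\Lambda^\circ(s,r)f(r)\dd r .
\]
By \eqref{eq:voc}, $\lambda^p=\lambda$ on $[0,p]$. After time $p$ it evolves with the heavy excitation turned off. Applying \eqref{eq:voc} to $\lambda-\lambda^p$ gives
\begin{equation}\label{eq:turnoff}
\lambda(t)=\lambda^p(t)+\int_p^t1_{\{Z(r)\in\Hs\}}\Lambda(t,r)A_{Z(r)}(g_{Z(r)}*\lambda^p)(r)\dd r .
\end{equation}

We claim that
\begin{equation}\label{eq:lp}
|\lambda^p(s)|\lesssim\sum_{i\le p}a_ie^{-\omega|s-i|}\qquad(s\ge0).
\end{equation}
For $s\le p$ this follows from $a(s)\le e^ca_{\lceil s\rceil}$. For $s>p$, note that $a\ge e_c+e_c*|f|$ and $e_\omega=e_c+(c-\omega)e_\omega*e_c$. Hence
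\[
|\lambda^p(s)|\lesssim e^{-\omega(s-p)}\bigl(e_\omega+e_\omega*|f|\bigr)(p)\le e^{-\omega(s-p)}\bigl(a+c\,e_\omega*a\bigr)(p),
\]
which gives \eqref{eq:lp}.

The $a_i$ are bounded by Proposition~\ref{prop:apriori}, so $|\lambda^p(t)|\lesssim e^{-\omega(t-p)}$. For $z\in\Hs$ and $r\ge i$ we also have
\[
\int_0^rg_z(r-s)e^{-\omega|s-i|}\dd s\lesssim h_z(r-i).
\]
Indeed, the integral is at most $G_z$, and when $r-i\ge2$ we may split it at $s=(r+i)/2$. By \eqref{eq:lp}, the norm of the integral in \eqref{eq:turnoff} is therefore $\lesssim F(p,p)$. Since $|\lambda(t)|=|\Lambda(t,0)|$, the lemma follows.
\end{proof}

\subsection{Decay at the threshold}

If $E$ stayed nearly constant over many time scales, two copies of a nearly worst path would exchange a definite amount of memory on each of those scales. Their concatenation would then be worse than the worst path. The next proof makes this precise.

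\begin{proposition}\label{prop:decay}
If $\varrho\le c$ and $\varrho_\Ls<c$, then $E(t)\lesssim(1+t)^{-\gamma}$ for some $\gamma>0$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:sub} we may assume $\Hs\ne\emptyset$. Let $E^*(T)$ be the supremum of $E(t)$ over integers $t\ge T$. It is finite by Proposition~\ref{prop:apriori}. We shall find integers $M,J\ge2$ such that
\begin{equation}\label{eq:halving}
E^*(4M^Jl_0)\le\max\bigl\{\tfrac12E^*(l_0),\ 4C_0e^{-\omega l_0}\bigr\}\qquad\text{for all integers }l_0\ge1 .
\end{equation}
Iteration then gives $E^*((4M^J)^k)\lesssim2^{-k}$. Together with $E(t)\le e^cE(\lceil t\rceil)$, this proves the proposition.

In the rest of the proof, implicit constants are independent of $M$, $J$ and $l_0$. Put $\delta=E^*(4M^Jl_0)$ and assume $\delta>4C_0e^{-\omega l_0}$. Choose an integer $t\ge4M^Jl_0$ and a path with $|\Lambda(t,0)|\ge\delta/2$. Lemmas~\ref{lem:glue} and~\ref{lem:cut} give
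\begin{equation}\label{eq:twosided}
F(p,q)\lesssim\delta\quad(p\ge q),\qquad F(p,p)\gtrsim\delta\quad(0\le p\le t-l_0).
\end{equation}
Let $l$ be one of the $J$ scales $l_0,Ml_0,\dots,M^{J-1}l_0$.

\smallskip
\emph{Step 1: averaging the position of the cut.} For $p_0\in\{l,\,t-2l\}$ we show that
\begin{equation}\label{eq:S}
S(p_0):=\sum_{z\in\Hs}\ \sum_{i<p_0+l}\ \sum_{j\ge p_0}a_i\,h_z(l+|j-i|)\,b_{z,j}\gtrsim\delta .
\end{equation}
Sum $F(p,p)$ over $p_0\le p<p_0+l$. By \eqref{eq:twosided} the total is $\gtrsim l\delta$. The pairs with $j-i\ge l$ contribute $\lesssim lS(p_0)$.

Group the other pairs by $d\le1+j-i<2d$, where $d\le l$ is a power of two. For given $z$ and $d$, their contribution to $F(p,p)$ is at most
\[
X(p)=d^{-1-\beta_z}\Bigl(\sum_{p-2d<i\le p}a_i\Bigr)\Bigl(\sum_{p\le j<p+2d}b_{z,j}\Bigr).
\]
All pairs in this product have $1+j-i\le4d$, so $X(p)\le16F(p,p)\lesssim\delta$. Hence $X(p)\lesssim\sqrt{\delta X(p)}$. Put
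\[
\bar a=\sum_{p_0-2l<i<p_0+l}a_i,\qquad \bar b_z=\sum_{p_0\le j<p_0+3l}b_{z,j}.
\]
Each index $i$ or $j$ occurs for at most $2d$ values of $p$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_pX(p)\lesssim d^{(1-\beta_z)/2}\sqrt{\delta\,\bar a\,\bar b_z}.
\]
Since $\beta_z<1$, the sum over $d$ is $\lesssim l^{(1-\beta_z)/2}\sqrt{\delta\,\bar a\,\bar b_z}$. Moreover $l^{-1-\beta_z}\bar a\bar b_z\lesssim S(p_0)$, because $|j-i|\le5l$ in these ranges. Altogether,
\[
\delta\lesssim S(p_0)+\sqrt{\delta S(p_0)},
\]
which proves \eqref{eq:S}.

\smallskip
\emph{Step 2: joining the two ends of the path.} Define
\[
U_l=\sum_{z\in\Hs}\sum_{j\ge l}h_z(j)b_{z,j},\qquad V_l=\sum_{s\ge l}(l/s)^{1+\beta}a_{t-s}.
\]
In $S(l)$ we have $l+|j-i|\ge j/2$. In $S(t-2l)$ we have $l+|j-i|\ge(t-i)/2$. Also $h_z(s)\lesssim h_z(l)(l/s)^{1+\beta}$ for $s\ge l$. So \eqref{eq:S} yields
\[
\delta\lesssim U_l\sum_{i\le2l}a_i,\qquad
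\delta\lesssim V_l\sum_{z\in\Hs}h_z(l)\sum_{j\ge t-2l}b_{z,j}.
\]
The product of the two factors accompanying $U_l$ and $V_l$ is $\lesssim F(2l,t-2l)$. By Lemma~\ref{lem:glue}, this is $\lesssim E(4l+2)\le E^*(l_0)$. Consequently
\begin{equation}\label{eq:UV}
\delta^2\lesssim E^*(l_0)\,U_lV_l .
\end{equation}

\smallskip
\emph{Step 3: summing over scales.} Write $V_l=V_l'+V_l''$, where $V_l'$ contains the terms with $l\le s<Ml$. For these $s$ and for $j\ge l$, we have $h_z(j)\le4M^2h_z(s+j)$. The ranges $[l,Ml)$ of the different scales are disjoint. Hence
\[
\sum_lU_lV_l'\le4M^2F(t,0)\lesssim M^2\delta .
\]
For $V_l''$, divide the range of $s$ into blocks $ml\le s<(m+1)l$ with $M\le m\le t/l$. With $p=t-ml$,
\[
U_l\sum_{p-l<i\le p}a_i\lesssim F(p,0)\lesssim\delta,
\]
because $p-i+j\le2j$ for $j\ge l$. Thus
\[
U_lV_l''\lesssim\delta\sum_{m\ge M}m^{-1-\beta}\lesssim M^{-\beta}\delta .
\]
Sum \eqref{eq:UV} over the $J$ scales and divide by $J\delta$. We obtain
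\[
\delta\le C\bigl(M^2/J+M^{-\beta}\bigr)E^*(l_0).
\]
Choosing first $M$ and then $J$ large gives \eqref{eq:halving}.
\end{proof}

\subsection{The trichotomy}

\begin{theorem}[Stability under arbitrary switching]\label{thm:main}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:matrix}, the following hold for $t\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{(Subcritical)} Let $\varrho<c$. If all kernels are light, $\Env$ decays exponentially. Otherwise $\Env(t)\asymp t^{-1-\beta}$, where $\beta=\min_{z\in\Hs}\beta_z$.
\item \emph{(Critical)} Let $\varrho=c$. If $\varrho_\Ls=c$, then $\Env(t)\asymp1$. If $\varrho_\Ls<c$, then $\Env(t)\lesssim t^{-\gamma}$ for some $\gamma>0$, and $\limsup_{t\to\infty}t^{1-\beta}\Env(t)>0$.
\item \emph{(Supercritical)} Let $\varrho>c$. The equation $\chi(\xi)=1$ has a unique positive root $\xi_*$, and $\Env(t)\asymp e^{\xi_*t}$. Periodic paths produce solutions with exponential growth rates arbitrarily close to $\xi_*$.
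\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:envelopes} it suffices to prove the statements for $E$.

\emph{(i)} This is Proposition~\ref{prop:sub}.

\emph{(ii)} By Proposition~\ref{prop:apriori}, $E$ is bounded. If $\varrho_\Ls=c$, the same proposition applied to the light regimes gives $E\gtrsim1$. If $\varrho_\Ls<c$, then $\Hs\neq\emptyset$, and the upper bound is Proposition~\ref{prop:decay}. In that case $\overline G(s)\lesssim(1+s)^{-\beta}$. If $E(t)=o(t^{\beta-1})$, the right side of \eqref{eq:lower} would tend to zero, which is impossible.

\emph{(iii)} Since $\chi(0)>1$, Proposition~\ref{prop:BW} provides a positive root $\xi_*$. The system tilted by $\xi_*$ is critical and has only light kernels. Proposition~\ref{prop:apriori} gives $e^{-\xi_*t}E(t)\asymp1$. This holds for every positive root, so the root is unique.

Choose a path with $|\Lambda(t,0)|\ge E(t)/2$, and repeat its restriction to $[-1,t+1)$ periodically. By Lemma~\ref{lem:mix}, the resolvent over this period is $\gtrsim e^{\xi_*t}\one\one^\top$. By \eqref{eq:super}, the solution that starts from $\one$ at time $-1$ has exponential rate at least $\xi_*-O(1/t)$.
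\end{proof}

\begin{corollary}[Exact criterion]\label{cor:iff}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:matrix}, $\Env$ is bounded if and only if $\varrho\le c$. It tends to zero if and only if $\varrho\le c$ and $\varrho_\Ls<c$. \qed
\end{corollary}

In the modal setting of \cite{HM} the criterion is explicit.

\begin{corollary}[Common modes]\label{cor:modes}
Keep Assumption~\ref{ass:kernel}. In place of Assumption~\ref{ass:matrix}, suppose that the $A_z$ have a common eigenbasis with eigenvalues $a_{z,j}\ge0$. Then $\Env(t)\to0$ if and only if, for every $j$,
\[
a_{z,j}G_z\le c\quad(z\in\Hs),\qquad a_{z,j}G_z<c\quad(z\in\Ls).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:envelopes} we may treat each mode of the intensity block separately. A mode with no positive gain has resolvent $e_c$. In any other mode, regimes with zero gain can be discarded without changing $E$, by monotonicity. For a scalar mode, $cK_{Z,0}1\le\max_za_{z,j}G_z$, with equality for a constant path. So $\varrho$ is this maximum, and $\varrho_\Ls$ is the corresponding maximum over $\Ls$. Apply Corollary~\ref{cor:iff}.
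\end{proof}

\begin{remark}[Equality can be stable]
Corollary~4.3 of \cite{HM} states that strict inequality is necessary for asymptotic stability in both kernel classes. That necessity holds only for light kernels. For heavy kernels a critical mode decays, as Theorem~4.1(ii) of \cite{HM} itself records.
\end{remark}

\section{The noncommuting case for a frozen regime}\label{sec:frozen}

Here $Z$ is constant, and Assumptions~\ref{ass:kernel} and~\ref{ass:matrix} are dropped. Let $A$ be any real matrix and $g$ any nonzero integrable completely monotone kernel. Absorbing the mass into $A$, assume $\int_0^\infty g=1$. Put
\[
d(t)=t^{-1}+c\bigl(1-\widehat g(1/t)\bigr).
\]
This function decreases to zero, and $d(t/2)\le2d(t)$ by concavity of $1-\widehat g$. Let $\Pi$ be the spectral projection of $A$ at $c$, and let $m$ be the size of the largest Jordan block there. If $c$ is not an eigenvalue, set $\Pi=0$ and $m=0$.

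We use the Grossman--Miller theorem \cite{GM}, \cite[Ch.~3]{GLS} in the following form. Suppose that $k$ is an integrable matrix kernel and $\det(\xi I-B-\widehat k(\xi))\ne0$ for $\re\xi\ge0$. Then the solution of $\dot X=BX+k*X$, $X(0)=I$, is integrable. Its derivative is then integrable too, so $X$ is bounded.

\begin{theorem}[Frozen criterion]\label{thm:frozen}
All solutions of \eqref{eq:master} tend to zero if and only if
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\xi+c\ne\mu\widehat g(\xi)$ for every eigenvalue $\mu$ of $A$ and every $\xi\ne0$ with $\re\xi\ge0$; and
\item $t\,d(t)^m\to\infty$ as $t\to\infty$.
\end{enumerate}
For a real eigenvalue of either sign, \textup{(a)} means $\mu\le c$.

Assume \textup{(a)}. If $m=0$, solutions are $O(d(t)/t)$. If $m\ge1$ and $d(t)\sim bt^{-\beta}$ with $b>0$ and $0<\beta\le1$, then
\[
\lim_{t\to\infty}t^{1-m\beta}\lambda(t)=\frac{(A-cI)^{m-1}\Pi}{b^m\,\Gamma(m\beta)}\Bigl(\lambda(0)+c(c_x+\kappa L)^{-1}x(0)\Bigr).
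\]
\end{theorem}

\begin{proof}
Write $\Lambda(t)=\Lambda(t,0)$, so that $\widehat\Lambda=((\xi+c)I-\widehat gA)^{-1}$. By \eqref{eq:envelopes}, all solutions tend to zero exactly when $\Lambda$ does. Bernstein's representation $\widehat g(\xi)=\int(\xi+r)^{-1}\nu(\mathrm dr)$ shows that $\widehat g$ is analytic off $(-\infty,0]$, and that $\re\widehat g\ge0$ for $\re\xi\ge0$.

\smallskip
\emph{Step 1: condition \textup{(a)}.} Suppose that $\Lambda(t)\to0$ and that (a) fails at $(\mu,\xi_0)$. On an eigenvector, $\Lambda$ acts as a scalar function $y\to0$, with
\[
(\xi+c-\mu\widehat g(\xi))\,\widehat y(\xi)=1\qquad(\re\xi>0).
\]
At $\xi=\xi_0+\epsilon$ with $\epsilon\downarrow0$, the first factor is $O(\epsilon)$ and the second is $o(1/\epsilon)$. This is a contradiction.

For $\mu<0$, comparison of real parts excludes a root. For $0\le\mu\le c$, we have $|\mu\widehat g(\xi)|\le c<|\xi+c|$. For $\mu>c$, there is a positive root by the intermediate value theorem. From now on assume (a).

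\smallskip
\emph{Step 2: the noncritical part.} On the range of $I-\Pi$ there is no characteristic root at zero either. So $X=\Lambda(I-\Pi)$ and $Y=X*X$ are bounded and integrable. Put $g_1(t)=tg(t)$; monotonicity gives $g_1\le1$. Differentiating $\widehat X$ yields
\[
tX(t)=Y(t)+A(g_1*Y)(t).
\]
Thus $X=O(1/t)$, and hence $Y=O(1/t)$. Next,
\[
\tfrac12t^2g(t)\le\int_0^tg_1(s)\dd s\le2t\bigl(1-\widehat g(1/t)\bigr)\lesssim t\,d(t).
\]
Splitting $g_1*Y$ at $t/2$ now gives $g_1*Y=O(d(t))$. Therefore $X=O(d(t)/t)$. Convolution with $e_{c_x}$ preserves this bound, which settles the case $m=0$.

\smallskip
\emph{Step 3: the critical part.} Let $m\ge1$, and let $u$ solve $\dot u=-cu+c\,g*u$, $u(0)=1$. Then
\[
1/\widehat u(\xi)=\xi+c\int_0^\infty(1-e^{-\xi t})g(t)\dd t
\]
is a complete Bernstein function. The reciprocal of such a function is a Stieltjes function \cite[Thm.~7.3]{SSV}, so $u$ is completely monotone. With $w=g*u=u+\dot u/c$, it follows that
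\begin{equation}\label{eq:uw}
u(t)\int_0^tg\le w(t)\le u(t),\qquad t\,u(t)\le\int_0^tu\le e\,\widehat u(1/t)=\frac e{d(t)}.
\end{equation}
Expanding $\widehat\Lambda\Pi$ in powers of the nilpotent matrix $(A-cI)\Pi$ gives
\begin{equation}\label{eq:jordan}
\Lambda(t)\Pi=\sum_{j=1}^mu_j(t)(A-cI)^{j-1}\Pi,\qquad u_1=u,\quad u_{j+1}=w*u_j .
\end{equation}
In a $j$-fold convolution at time $t$, one argument is at least $t/j$. Hence
\[
0\le u_j(t)\le j\,u(t/j)\Bigl(\int_0^tu\Bigr)^{j-1}\lesssim\frac1{t\,d(t)^j}.
\]
So (b) implies $\Lambda\to0$.

Conversely, the $m$ matrices in \eqref{eq:jordan} are linearly independent, so $\Lambda\to0$ forces $u_m\to0$. Then $\xi\widehat u_m(\xi)=\xi\,\widehat g(\xi)^{m-1}/d(1/\xi)^m\to0$ as $\xi\downarrow0$. This is (b).

\smallskip
\emph{Step 4: asymptotics.} If $d(t)\sim bt^{-\beta}$, Karamata's theorem for monotone functions \cite[\S1.7]{BGT} gives $u(t)\sim t^{\beta-1}/(b\Gamma(\beta))$. By \eqref{eq:uw}, $w\sim u$. The beta integral then gives $u_j(t)\sim t^{j\beta-1}/(b^j\Gamma(j\beta))$. The term $j=m$ dominates the others and also $X$.

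Finally, $x+\lambda=\Lambda\,(x(0)+\lambda(0))+\Lambda*f$, where $f=\dot x+cx$ decays exponentially and
\[
\int_0^\infty f=-x(0)+c(c_x+\kappa L)^{-1}x(0).
\]
Dominated convergence yields the stated limit.
\end{proof}

\begin{remark}[Irreducibility cannot be omitted in Theorem~\ref{thm:main}]
For a heavy kernel $d(t)\asymp t^{-\beta}$, so (b) reads $m\beta<1$. Take for $A$ a nonnegative Jordan block of size $m$ at $c$, with a kernel of class (C2). Its frozen ratio equals $c$. Yet some solutions have a nonzero limit if $m\beta=1$, and some are unbounded if $m\beta>1$.
\end{remark}

\section{Anomalous critical decay on three nodes}\label{sec:example}

In general the exponent $\gamma$ in Theorem~\ref{thm:main}(ii) cannot be taken equal to $1-\beta$, even when all regimes share one kernel.

\begin{theorem}\label{thm:anomalous}
Let $0<\beta<1$ and $c=1$. Give every regime the Mittag-Leffler kernel $g$ with $\widehat g(\xi)=1/(1+\xi^\beta)$. There is a finite family of entrywise positive $3\times3$ matrices with $\varrho=1$ such that the solution operator of every frozen regime has norm $\asymp t^{\beta-1}$, while
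\[
t^{\beta-1+\varepsilon}\lesssim\Env(t)\lesssim t^{-\gamma}\qquad(t\ge1)
\]
for some $\varepsilon,\gamma>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the matrices.} Put $\psi(\zeta)=(1+\zeta)(1+\zeta^\beta)-1$. For $\re\zeta\ge0$ and $\zeta\ne0$ we have $|1+\psi|>1$. Hence
\[
\frac{\re\psi}{|\psi|}+|\psi|>\frac{|\psi|}2>0 .
\]
The left side is continuous and tends to infinity with $|\zeta|$. Its lower limit at zero is at least $\cos(\pi\beta/2)$, because $\psi\sim\zeta^\beta$. So there is $\sigma>0$ with
\begin{equation}\label{eq:sector}
\re\psi+|\psi|^2>\sigma|\psi|\qquad(\re\zeta>0).
\end{equation}

Choose an orthonormal basis $f_0=\one/\sqrt3,\,f_1,\,f_2$ of $\R^3$. Choose $N\ge3$ with $\tan(\pi/N)<\sigma$, and put $\alpha=2\pi/N$. For $j\in\mathbb Z/N\mathbb Z$ and small $\epsilon>0$, define
\[
P=I+\sigma(f_2f_1^\top-f_1f_2^\top),\qquad
v_j=\sqrt{1-\epsilon^2}\,f_0+\epsilon(f_1\cos j\alpha+f_2\sin j\alpha),\qquad
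A_j=v_jv_j^\top P .
\]
For small $\epsilon$, the vectors $v_j$ and $P^\top v_j$ are positive, and so is $A_j$. Since $v_j^\top Pv_j=1$, each $A_j$ is a rank-one projection. Theorem~\ref{thm:frozen} gives the frozen rate, and $\varrho\ge1$. A direct computation gives
\begin{equation}\label{eq:gain}
\vartheta:=v_{j+1}^\top Pv_j=1+\epsilon^2(\sigma\sin\alpha-1+\cos\alpha)>1 .
\end{equation}

\smallskip
\emph{Step 2: the family is critical.} Suppose $\varrho>1$. By continuity there are a periodic path and $\xi>0$ with $\spr K_{Z,\xi}=1$. Let $v$ be a nonnegative eigenfunction for the eigenvalue $1$, and put
\[
y(t)=\int_0^\infty e^{-\xi s}g(s)v(t-s)\dd s,\qquad w=(A_Z-I)y .
\]
Then $y\ne0$ is periodic, and $\dot v+(1+\xi)v=A_Zy$. The Fourier coefficients therefore satisfy $w_k=\psi(\zeta_k)y_k$ with $\re\zeta_k=\xi$.

When $Z(t)=j$, we have $v_j^\top Pw=0$, and $y+w$ is a multiple of $v_j$. Since $w^\top Pw=\|w\|^2$, it follows that $y^\top Pw+\|w\|^2=0$ at all times. Parseval's identity and $\|P-I\|=\sigma$ give
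\[
0\ge\sum_k\bigl(\re\psi(\zeta_k)-\sigma|\psi(\zeta_k)|+|\psi(\zeta_k)|^2\bigr)\|y_k\|^2 .
\]
This contradicts \eqref{eq:sector}. Hence $\varrho=1$. There are no light regimes, so the upper bound follows from Theorem~\ref{thm:main}(ii).

\smallskip
\emph{Step 3: a gain on every scale.} Fix $B\ge4$. Let $Z=0$ on $[-B,\infty)$, and $Z=-j$ modulo $N$ on $[-B^{j+1},-B^j)$ for $j\ge1$. Let $S_1<S_2<\cdots$ be a random walk in which $S_1$ has density $e_1$ and the later, independent steps have density $g*e_1$. The series \eqref{eq:series} gives
\begin{equation}\label{eq:walk}
\int_{-t}^0\Lambda(0,s)\dd s\ge\sum_{k\ge1}\mathbb E\bigl[A_{Z(-S_1)}\cdots A_{Z(-S_k)}\,1_{\{S_{k+1}\le t\}}\bigr].
\end{equation}
We have $1-\widehat g(\xi)/(1+\xi)\sim\xi^\beta$. By Karamata's theorem, a step exceeds $r\ge1$ with probability $\asymp r^{-\beta}$. By the same theorem, the expected number of steps completed within distance $r\ge1$ of a starting point is $\asymp r^\beta$.

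Let $\Omega_m$ be the event that $S_1<B$ and that, for each $1\le j\le m$, the first point of the walk beyond $B^j$ lies below $B^{j+1}/2$. Failure at stage $j$ requires a step of length at least $B^{j+1}/4$ from a point not beyond $B^j$. By the strong Markov property, its probability given $\Omega_{j-1}$ is at most
\[
CB^{j\beta}B^{-(j+1)\beta}=CB^{-\beta},
\]
with $C$ independent of $B$ and $j$. Fix $B$ so large that $\vartheta(1-CB^{-\beta})>1$, and write this number as $B^\varepsilon$.

On $\Omega_m$ the walk visits the first $m+1$ regime intervals in order, skipping none. While $B^m<S_k<B^{m+1}$, formula \eqref{eq:gain} shows that the matrix product in \eqref{eq:walk} equals $\vartheta^mv_0v_{-m}^\top P$. Given $\Omega_m$, the expected number of such $k$ with $S_{k+1}\le B^{m+1}$ is $\gtrsim B^{m\beta}$. Since $\mathbb P(\Omega_m)\gtrsim(1-CB^{-\beta})^m$, we obtain
\begin{equation}\label{eq:focus}
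\int_{-t}^0|\Lambda(0,s)|\dd s\gtrsim t^{\beta+\varepsilon}
\end{equation}
for $t=B^{m+1}$. By monotonicity it holds for all $t\ge1$.

\smallskip
\emph{Step 4: the pointwise bound.} For an integer $t\ge1$, take a path of length $2t$ that is constant on $[0,t)$ and then follows the segment $[-t,0)$ of the path in Step~3. The frozen rate gives $\sum_{i\le t}a_i\gtrsim t^\beta$. Lemma~\ref{lem:glue} and \eqref{eq:focus} yield
\[
E(2t+2)\gtrsim F(t,t)\gtrsim t^\beta\cdot t^{-1-\beta}\cdot t^{\beta+\varepsilon}=t^{\beta-1+\varepsilon}.
\]
By \eqref{eq:super} and \eqref{eq:envelopes}, the same lower bound holds for $\Env$ at all times $t\ge1$.
\end{proof}

\section{Discussion}

For nonnegative irreducible matrices with light or heavy kernels, the two numbers $\varrho$ and $\varrho_\Ls$ decide uniform stability under arbitrary switching. They need not have a closed form. Each periodic path gives a lower bound for $\varrho$, each $cN_k^{1/k}$ gives an upper bound, and Proposition~\ref{prop:BW} shows that these bounds meet.

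The three cases of the frozen trichotomy respond differently to switching. The supercritical case keeps its purely exponential order, and the subcritical case keeps the order of the heaviest kernel. The critical exponent can change. In Theorem~\ref{thm:anomalous} no periodic path produces exponential growth, yet a path that switches once on each time scale gains a fixed factor per switch.

Two questions remain open here. We have not determined the best exponent $\gamma$ in Theorem~\ref{thm:main}(ii). We also have no general exact criterion under switching for signed or reducible matrices. Theorem~\ref{thm:frozen} shows that such a criterion must involve the Jordan structure and the tail indices.

\end{document}
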